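# Pruning Algorithms for Minimum-Ratio Spanning Trees in $O(m\log^* n)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum-ratio spanning tree problem was one of the first applications of parametric search, and $O(m\log n)$ has long been the best known running time on general graphs with $n$ vertices and $m$ edges. In this paper, we show that the logarithmic factor is not needed. For integer inputs we achieve $O(m\log^* n)$ expected time on the word RAM, and linear time as soon as $m/n$ exceeds any fixed iterated logarithm of $n$. For real inputs we achieve $O(m\log\log n)$ expected time. We also prove that pruning alone cannot give linear time on all graphs.

## 1 Introduction

We study the *minimum-ratio spanning tree* problem (*MRST* for short). The input is a connected graph $G$ with $n$ vertices and $m$ edges, where each edge $e$ has a cost $c_e$ and a benefit $d_e$. We are also given two offsets $c_0,d_0$, and we assume that $d_0+\sum_{e\in T}d_e>0$ for every spanning tree $T$. Parallel edges are allowed. Bounds written with logarithms of $n$ refer to simple graphs.

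**Definition 1 (optimal ratio $\theta^*$).** The ratio of a spanning tree $T$ is
$$R(T)=\frac{c_0+\sum_{e\in T}c_e}{d_0+\sum_{e\in T}d_e}.$$
Let $\theta^*=\min_T R(T)$. The task is to find a tree that attains $\theta^*$.

The classical case $c_0=d_0=0$ asks for the network with the least cost per unit of benefit (Chandrasekaran 1977). With offsets, the problem also covers assortment optimization under the multinomial logit (MNL) model when the feasible assortments are the forests of a graph. For this, give an item of reward $r_e$ and preference $v_e$ the values $c_e=-r_ev_e$ and $d_e=v_e$, put a parallel edge with values $(0,0)$ beside it, and set $(c_0,d_0)=(0,1)$.

One minimum spanning tree (MST) computation decides whether a given $\theta$ lies below or above $\theta^*$. We call this a *test*. Parametric search solves MRST with $O(\log n)$ tests in $O(m\log n)$ expected time. Linear time is known for planar graphs and for dense graphs (see Section 1.1). To the best of our knowledge, it has remained open whether the logarithmic overhead can be avoided on general graphs.

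Our starting point is the PRUNE procedure that Karpov and Zhang (2022) designed for MNL-bandit. It traps the unknown optimal ratio in an interval, linearizes the objective, and discards the items that are not selected for any $\theta$ in the interval. Later rounds pay only for the survivors.

Spanning trees present an obstacle to this plan. A constant number of tests leaves a constant fraction of the comparisons between edges undecided. To discard an edge, however, we need a whole path of lighter edges between its endpoints, and all such paths may be long.

**Density Parameter.** Logarithms are base 2, and $\log^*y$ is the number of logarithms needed to bring $y$ down to at most 1.

**Definition 2 (density parameter $\beta$).** $\beta(m,n)=1+\log^*m-\log^*(m/n)$.

We always have $\beta(m,n)\le 1+\log^*m$. If $m/n$ is at least the $i$-times iterated logarithm of $m$, then $\beta(m,n)\le i+1$.

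**Our Results.** We give two randomized algorithms, both of which always return an optimal tree.

- The first (Theorem 4 in Section 3) takes $O(m\log\log m)$ expected time on the real RAM.
- The second (Theorem 10 in Section 4) takes $O(m\,\beta(m,n))$ expected time on the word RAM. This is optimal when, for example, $m\ge n\log\log\log n$.

Both answer the question above. We do not reach linear time on the very sparsest graphs, and Theorem 11 in Section 5 shows that no pruning algorithm does. The constants in our bounds are very large, and we have not tried to reduce them.

Three steps overcome the obstacle. First, a constant number of tests arranges most of the edges at the vertices into *long* chains that are sorted on the whole interval. Second, passing random labels along these chains either prunes a typical edge or moves its ends into an exponentially smaller vertex set. Third, the smaller set has higher degrees and therefore longer chains, so the process ends after $O(\beta(m,n))$ repetitions.

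### 1.1 Related Work

Megiddo (1979) solved MRST in $O(m\log^2n\log\log n)$ time. His later method (Megiddo 1983a), as refined by Cole (1987), uses $O(\log n)$ tests and $O(m\log n)$ further time. Binary search and Newton's method (Dinkelbach 1967; Radzik 1992) use $O(\log(nU))$ MST computations for integers of magnitude at most $U$.

Fernández-Baca and Slutzki (1997) obtained linear time for planar graphs and other families with small separators. Fernández-Baca, Slutzki and Eppstein (1996) obtained an optimal algorithm for dense graphs. Our bounds make no structural assumption.

Discarding elements on a shrinking interval also underlies the prune-and-search method of Megiddo (1983b) and Dyer (1984). Eppstein and Hirschberg (1997) used it to find a fixed-size subset of optimal ratio in linear time. Their algorithm is the closest offline relative of the procedure of Karpov and Zhang.

We borrow several other ideas. Lemma 3 is a parametric form of the monotone subsequence theorem of Erdős and Szekeres (1935). Lemma 8 counts prefix minima as in the least-element lists of Cohen (1997), and clustering around random centers is familiar from spanners (Baswana and Sen 2007). Increasing the density exponentially in each pass comes from the MST algorithm of Fredman and Tarjan (1987).

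Eppstein (1998, 2023) proved superlinear lower bounds on the number of times a parametric MST can change. Our lower bound needs a different property: *every* edge must appear in the tree within *each* of many disjoint intervals.

## 2 Preliminaries

The real RAM has unit-cost arithmetic and comparisons on reals, in addition to ordinary $O(\log m)$-bit words. On the word RAM, the inputs are integers that fit in a word of $W\ge\log m$ bits, and multiplication takes unit time. We use three known results.

- An MST can be found in $O(m)$ expected time by an algorithm that is always correct and only compares weights (Karger, Klein and Tarjan 1995).
- A set $S$ of $W$-bit integers supports insertions and rank queries in time $O(1+\log|S|/\log W)$ each (Pătraşcu and Thorup 2014; see also Fredman and Willard 1994). Hence $W^{O(1)}$ distinct keys of $O(W)$ bits can be sorted in linear time.
- A finite partial order with no $s$ pairwise comparable elements can be partitioned into at most $s-1$ antichains (Mirsky 1971).

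Associate with each edge the line $w_e(\theta)=c_e-\theta d_e$. The following standard observation is obtained by clearing the denominator of $R(T)$.

**Observation 1.** *The quantity $c_0-\theta d_0+\min_T\sum_{e\in T}w_e(\theta)$ has the same sign as $\theta^*-\theta$. The optimal trees are exactly the MSTs for the weights $w_e(\theta^*)$.*

We maintain an open interval $I=(\theta_a,\theta_b)$ that contains $\theta^*$. For $\theta\in I$, the procedure TEST$(\theta)$ computes the sign in Observation 1 in $O(m)$ expected time. If $\theta=\theta^*$, it has found an optimal tree and the whole computation ends. Otherwise it replaces one endpoint of $I$ by $\theta$.

**Definition 3 ($\mathrm{Top}(\theta)$ and chains).** Write $e\prec_\theta f$ if $w_e(\theta)<w_f(\theta)$, with ties broken by edge index. Let $\mathrm{Top}(\theta)$ be the unique MST for this order. Write $e\prec_I f$ if $e\prec_\theta f$ for all $\theta\in I$. A *chain* is a set of edges that is totally ordered by $\prec_I$.

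The relation $\prec_I$ is a partial order, and it only gains pairs as $I$ shrinks. Two edges *cross* at $\theta$ if their lines have different slopes and meet at $\theta$. They are incomparable exactly when they cross in $I$.

Equivalently, $e\prec_I f$ holds if and only if $e$ precedes $f$ in both of the following lexicographic orders:

- the *left order*, with keys $(w_e(\theta_a),-d_e,\text{index})$, or $(d_e,c_e,\text{index})$ if $\theta_a=-\infty$;
- the *right order*, with keys $(w_e(\theta_b),d_e,\text{index})$, or $(-d_e,c_e,\text{index})$ if $\theta_b=+\infty$.

For vertices $u,v$, write $u\sim_e v$ if they are joined by a walk, possibly empty, whose edges $f$ all satisfy $f\prec_I e$. This is an equivalence relation.

**Lemma 2.** *Let $e=uv$.*

1. *If $u\sim_e v$, then $e\notin\mathrm{Top}(\theta)$ for all $\theta\in I$.*
2. *If $u\ne v$ and $e\prec_I f$ for every other edge $f$ at $u$, then $e\in\mathrm{Top}(\theta)$ for all $\theta\in I$.*

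*Proof.* At each $\theta\in I$, the edge $e$ is the heaviest on a cycle in the first case, and the lightest in a cut in the second. ∎

We may therefore delete edges of the first kind. We may contract edges of the second kind, adding their values to the offsets. Every tree of the reduced instance extends to an original tree of the same ratio, and $\mathrm{Top}(\theta^*)$ survives. Thus $\theta^*$ does not change.

The next lemma explains why few tests suffice. Although a long chain involves many comparisons, only *one* number per edge has to be kept out of $I$.

**Lemma 3.** *Let $Y$ be a set of $s^2$ edges, where $s\ge2$. In $O(|Y|^4)$ time we can give each edge of $Y$ a critical value in $\mathbb R\cup\{+\infty\}$ with the following property. For every open interval $I$, the edges whose critical value is outside $I$ can be partitioned into at most $2s$ chains.*

*Proof.* Visit the crossing points $\chi$ of $Y$ in increasing order. While the remaining edges include $s$ edges that pairwise cross at points at most $\chi$, remove such a set and give its members the value $\chi$. Edges that are never removed get the value $+\infty$.

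Two edges cross at a point at most $\chi$ exactly when they are comparable in the partial order
$$d_e>d_f\quad\text{and}\quad w_e(\chi)\le w_f(\chi).$$
So each search is a longest-path computation that takes $O(|Y|^2)$ time. There are $O(|Y|^2)$ searches.

Now fix $I=(\theta_a,\theta_b)$. The edges of value at most $\theta_a$ form at most $s$ removed sets. Two lines cross at most once, so each of these sets is a chain.

Among the edges of value at least $\theta_b$, no $s$ pairwise cross before $\theta_b$. Otherwise the removal loop at the last of their crossings would not have stopped. Crossing before $\theta_b$ is comparability in the partial order given by $d_e>d_f$ and $w_e(\theta_b)<w_f(\theta_b)$, where the second condition is dropped if $\theta_b=+\infty$. By Mirsky's theorem, these edges split into fewer than $s$ sets with no crossing before $\theta_b$. Each such set is a chain. ∎

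## 3 The Basic Algorithm

The main loop is Algorithm 1. It contracts edges while the graph is sparse and calls PRUNE (Algorithm 2) otherwise. Let $D=512^{30}$.

> **Algorithm 1: The main loop**
>
> Set $I\gets(-\infty,+\infty)$ and repeat the following phase.
>
> 1. Delete all loops. Let $n$ and $m$ be the current numbers of vertices and edges. If $n=1$, return the contracted edges.
> 2. If $m\ge Dn$, call PRUNE and delete the edges that it marks.
> 3. Otherwise, for each vertex of degree at most $4D$, list the crossing points of its edges. Test the median of the listed points in $I$ until at most $n/4$ of them lie in $I$. For each of these vertices with no listed point in $I$, select its least edge. Contract all selected edges.

During a call of PRUNE, the graph $G$ and the numbers $m,n$ stay fixed, and all tests run on $G$. Define
$$X=\max\{512,\lceil\log m\rceil\},\qquad x_0=\min\{X,\lfloor(m/n)^{1/30}\rfloor\},\qquad x_{j+1}=\min\{X,2^{\lfloor x_j/32\rfloor}\}.$$
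Let $J$ be the first index with $x_J=X$. We have $x_0\ge512$, and $2^{\lfloor x/32\rfloor}\ge x^{3/2}$ for $x\ge512$. Consequently,
$$\sum_{j=0}^J\frac1{x_j}\le\frac3{512},\qquad\sum_{j=0}^J\log x_j=O(\log\log m).\tag{1}$$

PRUNE keeps auxiliary loopless multigraphs $H_0,\dots,H_J$, called *levels*. Every unmarked edge of $G$ belongs to exactly one level. We call the vertices of a level *nodes*, and each node has an *anchor*, which is a vertex of $G$. Level $j$ is *active* if it has at least $m/x_j$ edges.

> **Algorithm 2: PRUNE**
>
> 1. Set $H_0\gets G$, with each node its own anchor. The other levels are empty.
> 2. For $j=0,\dots,J$: while level $j$ is active, call ROUND$(\{j\})$.

A *group* of level $j$ is a set $\Gamma$ of $x_j^{28}$ edges at one node. We define a distribution $\mu_\Gamma$ as follows. Choose a uniformly random $Y\subseteq\Gamma$ of size $x_j^6$, apply Lemma 3 with $s=x_j^3$, and output the critical value of a uniformly random member of $Y$.

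> **Algorithm 3: ROUND$(\mathcal A)$**, for a nonempty set $\mathcal A$ of active levels
>
> 1. At each node of each level $j\in\mathcal A$, split the incident edges into groups and a remainder of fewer than $x_j^{28}$ edges.
> 2. Repeat 31 times independently: choose a group $\Gamma$ with probability proportional to its size, draw $\theta\sim\mu_\Gamma$, and call TEST$(\theta)$ if $\theta\in I$.
> 3. Call CHAINS$(\Gamma)$ for every group. Then call PROPAGATE$(j)$ for every $j\in\mathcal A$.
> 4. *Commit* each level $j\in\mathcal A$ in which at most half of the edges failed. That is, mark and remove its redundant edges, and move its promoted edges to $H_{j+1}$. The labels that serve as their ends become new nodes of $H_{j+1}$.

> **Algorithm 4: CHAINS$(\Gamma)$**, where $x=x_j$ for the level $j$ of $\Gamma$
>
> 1. Sort $\Gamma$ in the left order and cut it into $x^7$ consecutive *rows* of equal size. Form $x^7$ *columns* from the right order in the same way. A *cell* is the intersection of a row and a column.
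> 2. While there are $x^2$ nonempty cells whose rows and columns both strictly increase, do the following until one of them is empty: remove one edge from each of these cells, and output the removed edges as a chain.

> **Algorithm 5: PROPAGATE$(j)$**
>
> 1. An edge of $H_j$ is *eligible* if it lies in an output chain at both of its ends. All other edges *fail*. Fix an order of the eligible edges that agrees with every output chain.
> 2. Give the $q$ output chains of level $j$ the ranks $1,\dots,q$ in uniformly random order. The *label* of a chain is initially its rank. Set $\rho=\lceil m2^{-x_j}\rceil$.
> 3. For each eligible edge $e$ in order, let $\lambda,\lambda'$ be the current labels of its two chains.
>    - If $\lambda=\lambda'$, then $e$ is *redundant*.
>    - If $\lambda\ne\lambda'$ and both are at most $\rho$, then $e$ is *promoted*, with ends $\lambda$ and $\lambda'$.
>    - Otherwise $e$ *fails*.
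>
>    In all three cases, set both labels to $\min\{\lambda,\lambda'\}$.

The anchor of a chain is the anchor of its node. The anchor of a label $\lambda$ is the anchor of the chain of rank $\lambda$. Intuitively, a label names a vertex that the remaining edges of the chain can reach through lighter edges. Different edges at one node may use different routes, and this saves us from comparing edges that are far apart.

**Theorem 4.** *Algorithm 1 always returns a minimum-ratio spanning tree. Its expected running time on the real RAM is $O(m\log\log m)$.*

The proof has three parts.

**Correctness.** Step 3 of Algorithm 1 is justified by Lemma 2(2). Step 2 is justified by Lemma 2(1) and the following lemma.

**Lemma 5.** *Every marked edge $e=uv$ satisfies $u\sim_e v$.*

*Proof.* We maintain the following invariant. If $e=uv$ belongs to a level, then its two end nodes have anchors $u',v'$ with
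$$u\sim_e u'\qquad\text{and}\qquad v\sim_e v'.\tag{2}$$
This holds initially, and shrinking $I$ preserves it.

Consider a call of PROPAGATE. We claim that just before an edge $e$ is processed, each of its two chains $C$ satisfies
$$\mathrm{anchor}(C)\sim_e\mathrm{anchor}(\mathrm{label}(C)).\tag{3}$$
We use induction along the processing order. If no edge of $C$ has been processed, the two anchors coincide.

Otherwise, let $f$ be the last processed edge of $C$, so that $f\prec_I e$. The label of $C$ is one of the two labels that $f$ saw. By (2) and (3) for $f$, each anchor in (3) is related by $\sim_f$ to an endpoint of $f$ in $G$. Since $f\prec_I e$, the relation $\sim_f$ implies $\sim_e$, and the two endpoints of $f$ are also related by $\sim_e$. This proves (3).

If $e$ sees equal labels, then (2) and (3) give $u\sim_e v$. If $e$ is promoted, they give (2) for its new ends, which are distinct nodes. ∎

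**Progress of a Round.** We first check that high levels have few nodes.

**Lemma 6.** *Level $j$ never has more than $m/x_j^{30}$ nodes, and no edge is promoted from level $J$.*

*Proof.* For level 0, the bound follows from the choice of $x_0$.

A commit of level $j$ removes at least $m/(2x_j)$ edges from it, and an edge enters a level at most once. So level $j$ is committed at most $2x_j$ times.

If $\rho=1$, then no edge is promoted. This is the case at level $J$. If $\rho\ge2$, then a commit creates at most $\rho\le2m2^{-x_j}$ nodes. Since $4x\le2^{x/16}$ for $x\ge512$, the number of nodes of level $j+1$ is at most
$$4x_j2^{-x_j}m\le2^{-15x_j/16}m\le m/x_{j+1}^{30}.\qquad∎$$

The next two lemmas bound the losses in CHAINS and PROPAGATE.

**Lemma 7.** *For every interval $I$, CHAINS$(\Gamma)$ leaves at most $(\mu_\Gamma(I)+4/x)|\Gamma|$ edges outside its output chains. Apart from sorting, it takes $O(|\Gamma|)$ time.*

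*Proof.* Each output increases in both the left and the right order, so it is indeed a chain. Let $Z$ be the set of edges left over. For the analysis, draw a fresh uniform subset $Y\subseteq\Gamma$ of size $x^6$, with the critical values of Lemma 3. Then $\mathbb E|Y\cap Z|=x^6|Z|/|\Gamma|$. Each member of $Y\cap Z$ is of one of three kinds.

1. Its critical value lies in $I$. The expected number of such members of $Y$ is $x^6\mu_\Gamma(I)$.
2. It shares a row or a column with another member of $Y$. For each member of $Y$ this has probability at most $2x^6/x^7$, so the expected number is at most $2x^5$.
3. It is of neither kind. By Lemma 3, such members are covered by $2x^3$ chains, along which their rows and columns strictly increase. By the stopping rule of CHAINS, each of these chains contains fewer than $x^2$ of them. So there are at most $2x^5$.

Adding the three bounds and dividing by $x^6$ proves the first claim.

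A longest strictly increasing sequence of nonempty cells is found by dynamic programming in $O(x^{14})$ time. Each successful search empties at least one of the $x^{14}$ cells. The total time is $O(x^{28})=O(|\Gamma|)$. ∎

**Lemma 8.** *If level $j$ has $M$ edges, then the expected number of eligible edges that fail in PROPAGATE$(j)$ is at most $2M/x_j$.*

*Proof.* We may assume $\rho<q$, since otherwise no eligible edge fails. When an eligible edge fails, one of its chains gives up a label larger than $\rho$ and never holds it again. It is therefore enough to count the labels larger than $\rho$ that each chain ever holds.

Give each chain $C$ a set $S(C)$, initially $\{C\}$. When an edge is processed, replace the sets of its two chains by their union. These sets do not depend on the ranks, and the label of $C$ is always the least rank in $S(C)$.

Fix $C$, and list the chains $C_1,C_2,\dots$ in the order in which they enter $S(C)$, breaking ties in a fixed way. The rank of $C_i$ can become the label of $C$ only if it is the least among the ranks of $C_1,\dots,C_i$. The probability that it is the least and also exceeds $\rho$ is at most $\frac1i(1-\rho/q)^i$. So the expected count for $C$ is at most
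$$\sum_{i\ge1}\frac{(1-\rho/q)^i}{i}=\ln\frac q\rho\le x_j,$$
where we used $q\le m$ and $\rho\ge m2^{-x_j}$. There are $q\le2M/x_j^2$ chains, and the lemma follows. ∎

If a test hits $\theta^*$ and ends the computation, we count the round as having no failures.

**Lemma 9.** *Suppose the levels in $\mathcal A$ contain $A$ edges in total. Conditioned on the past, the expected number of failures in ROUND$(\mathcal A)$ is at most $A/6$. Apart from sorting the groups, the round takes $O(m)$ expected time.*

*Proof.* Let $\mu$ be the distribution of one draw in Step 2. Let $I$ be the interval after that step, taken to be empty if the computation has ended. It contains none of the 31 draws.

Imagine a 32nd independent draw. If it lies in $I$, then it is either the unique largest draw below $\theta^*$, or the unique smallest draw that is at least $\theta^*$. By symmetry,
$$\mathbb E\,\mu(I)\le2/32.\tag{4}$$
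The groups have total size at most $2A$, so $\sum_\Gamma|\Gamma|\mu_\Gamma(I)\le2A\mu(I)$.

Consider a level $j\in\mathcal A$ with $M\ge m/x_j$ edges. Its failures have three sources.

- By Lemma 6, at most $x_j^{28}\cdot m/x_j^{30}\le M/x_j$ edge ends lie in no group.
- By Lemma 7, at most $8M/x_j+\sum_\Gamma|\Gamma|\mu_\Gamma(I)$ edge ends lie in a group but in no output chain. The sum is over the groups of this level.
- By Lemma 8, at most $2M/x_j$ eligible edges fail in expectation.

Summing over $\mathcal A$ and using (4), the expected number of failures is at most $11A/512+A/8<A/6$.

For the time bound, grouping is a bucket sort. A draw costs $O(m+x_j^{24})$, which is $O(m)$ because the chosen group has $x_j^{28}\le m$ edges. There are at most 31 tests. The order in PROPAGATE is found by topologically sorting the arcs between consecutive members of the output chains. These arcs are acyclic because they agree with $\prec_I$. The remaining work is linear by Lemma 7. ∎

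**Running Time.** Consider the turn of level $j$ in PRUNE, during which this level receives no edges. By Lemma 9 and Markov's inequality, each round halves the level, or ends the computation, with probability at least $2/3$. The turn therefore has $O(\log x_j)$ rounds in expectation, and the sizes of the level over these rounds sum to $O(m)$ in expectation.

Sorting the groups costs $O(\log x_j)$ per edge in each round. Hence the turn takes $O(m\log x_j)$ expected time. By (1), PRUNE takes $O(m\log\log m)$ expected time and leaves at most $3m/512$ edges unmarked.

Next consider Step 3 of Algorithm 1. Since $m<Dn$, at least $n/2$ vertices have degree at most $4D$. At most $8D^2n$ points are listed, so $O(1)$ median tests leave at most $n/4$ of them in $I$. At least $n/4$ vertices then select an edge, and at least $n/8>m/(8D)$ distinct edges are contracted. The step takes $O(m)$ expected time.

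Every phase thus removes a constant fraction of the edges. Summing the resulting geometric series proves Theorem 4.

## 4 The Improved Algorithm

The factor $\log\log m$ has two sources: sorting the groups, and nearly emptying one level before starting the next. We remove the first by using the word RAM. We remove the second by letting all levels share the same tests.

> **Algorithm 6: Improved PRUNE**
>
> 1. Initialize the levels as in Algorithm 2.
> 2. While more than $m/2$ edges are unmarked, call ROUND$(\mathcal A)$, where $\mathcal A$ is the set of all active levels.

**Theorem 10.** *With Algorithm 6 in place of PRUNE, Algorithm 1 always returns a minimum-ratio spanning tree. Its expected running time on the word RAM is $O(m\,\beta(m,n))$.*

*Proof.* Lemmas 5–9 hold for any schedule of active levels, so correctness is unchanged.

*Cost of a round.* Every tested value is a crossing point of two input lines. It is thus a fraction $y/z$ of $O(W)$-bit integers with $z>0$, and $z\,w_e(y/z)=zc_e-yd_e$ has $O(W)$ bits. The offsets also have $O(W)$ bits, so all arithmetic takes constant time.

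In particular, the keys of the left and right orders can be encoded as distinct $O(W)$-bit integers. A group has at most $X^{28}=W^{O(1)}$ edges, so it can be sorted in linear time. By Lemma 9, a round takes $O(m)$ expected time.

*Number of rounds.* By (1), the inactive levels hold at most $3m/512$ edges. Each round therefore starts with $A>m/3$ edges in active levels.

Say that an edge *moves* when a commit marks it or sends it to the next level. A level with $M$ edges and $F$ failures moves at least $M-2F$ edges, whether or not it is committed. By Lemma 9, the conditional expected number of moves in a round is at least $2A/3>m/5$. Here a round that ends the computation is credited with $A$ moves.

Each edge moves at most $J+1$ times, so the total is at most $(J+2)m$. The expected number of rounds is thus at most $5(J+2)$.

*Number of levels.* If $x_0=X$, then $J=0$. Otherwise $2^{x_0}\ge(x_0+1)^{30}>m/n$, so $\log^*x_0\ge\log^*(m/n)-1$. The recurrence gives $x_{j+2}\ge\min\{X,2^{x_j}\}$, and $X\le m$. Hence $J=O(\beta(m,n))$. It follows that Algorithm 6 marks at least half of the edges in $O(m\,\beta(m,n))$ expected time.

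*Sum over phases.* Now let $m,n$ denote the size of the input, and consider a phase with $m'$ edges and $n'\le n$ vertices. Since $\log^*(2y)\le\log^*y+1$, we have
$$\beta(m',n')\le\beta(m,n)+\lceil\log(m/m')\rceil.$$
The values $m'$ decrease geometrically, so the total expected time is $O(m\,\beta(m,n))$. ∎

## 5 Lower Bound

Linear time for fixed-size subsets rests on the fact that a constant number of tests decides a constant fraction of the elements. We show that this fails for spanning trees, even with unlimited computation between tests.

**Definition 4 (pruning algorithm).** A *pruning algorithm* may inspect the graph, its lines and $d_0$ for free. It learns about $c_0$ only from the signs returned by tests, and it must always output an optimal tree. A test made on the current interval $I$ is charged the number of edges that belong to $\mathrm{Top}(\theta)$ for some but not all $\theta\in I$.

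Both of our algorithms are of this kind. The charge of each of their tests is at most the number of edges in the current graph. So the proof of Theorem 10 gives an expected total charge of $O(m\log^*m)$, even for real inputs.

**Theorem 11.** *For every integer $t\ge1$ there is a 4-regular graph with lines on its edges such that every pruning algorith, even a randomized one, has expected total charge at least $tm/4$ for some $c_0$.*

The graphs are built by an Ackermann-type recursion, so $t$ grows extremely slowly with $m$. The construction and the proof are in Appendix A.

## 6 Concluding Remarks

Three questions remain. First, we do not know whether MRST can be solved in linear time at every density. Theorem 11 shows only that such an algorithm must leave the model of Definition 4. Within that model, the optimal charge per edge is unbounded and at most $O(\log^*m)$.

Second, the word RAM is used only to sort groups of polylogarithmic size. Finding the chains without sorting would extend Theorem 10 to real inputs.

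Third, our algorithms choose both their tests and their labels at random. We leave deterministic versions open.

## Appendix A: Proof of Theorem 11 (The Lower Bound)

A *$(k,r)$-system* is a connected, loopless, $r$-regular multigraph with a line on each edge and the following property. For every edge $e$ and every $i\in\{1,\dots,k\}$, there are a point $\theta\in(i-1,i)$ and a cut in which $e$ is the strictly lightest edge at $\theta$.

**Lemma 12.** *A $(k,r)$-system exists for all $k\ge0$ and $r\ge1$.*

*Proof.* We use induction on $k$, for all $r$ at once. For $k=0$, take $r$ parallel edges with arbitrary lines.

Let $k\ge1$. We build graphs $G_0,\dots,G_r$, starting from a single vertex $G_0$. Given $G_{j-1}$ with $N$ vertices, take a $(k-1,N)$-system $B_j$. Replace each vertex of $B_j$ by a copy of $G_{j-1}$, and attach its $N$ edges to distinct vertices of the copy. Give the edges of $B_j$ color $j$, and call the result $G_j$. Then $G_r$ is connected, and each of its $r$ colors is a perfect matching.

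Choose $k-1<p_1<\dots<p_r<k$ and define the lines
$$\ell_j(\theta)=p_j^2-2p_j\theta=(\theta-p_j)^2-\theta^2.$$
We have $\ell_1<\dots<\ell_r$ on $[0,k-1]$, and $\ell_j$ is the strictly lowest of these lines at $p_j$.

An edge of color $j$ whose line in $B_j$ is $h$ receives the line $\ell_j+\epsilon h$. Choose $\epsilon>0$ small enough that all the strict inequalities above remain true between edges of different colors.

Let $e$ have color $j$. For $i=k$, the edge $e$ is strictly lightest at $p_j$ among the edges at either of its endpoints.

For $i<k$, take the point $\theta\in(i-1,i)$ and the cut that $B_j$ provides for $e$. Within the copy of $G_j$ that contains $e$, expand one side of this cut into a union $U$ of copies of $G_{j-1}$. Every edge of $G_r$ that leaves $U$ either belongs to the cut of $B_j$ or has color larger than $j$. So $e$ is the strictly lightest of these edges at $\theta$. ∎

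Now let $k=2^{t+1}$ and take a $(k,4)$-system, so that $m=2n$. Fix $d_0$ large enough to make all denominators positive. By Observation 1, a suitable $c_0$ places $\theta^*$ at any prescribed real number. Choose $\theta^*$ uniformly from $\{i-\frac12:1\le i\le k\}$, and fix the random bits of the algorithm.

Over all possible answers, the first $t$ tests use at most $2^t-1$ distinct points. So with probability more than $1/2$, the interval $(i-1,i)$ around $\theta^*$ contains none of these points. In that case, all values in $(i-1,i)$ give the same answers to the first $t$ tests, and $(i-1,i)$ stays inside $I$.

Every edge belongs to all MSTs at some point of $(i-1,i)$. No single tree is therefore optimal on the whole of this interval, and the algorithm must make at least $t$ tests.

During each of these tests, every edge lies in $\mathrm{Top}(\theta)$ for some $\theta\in I$, while at most $n-1<m/2$ edges do so for all $\theta\in I$. Each test is thus charged more than $m/2$, and the expected total charge exceeds $tm/4$. Averaging over the random bits, the same bound holds for one of the $k$ choices of $c_0$. ∎
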